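# Adaptive variance reduction in feature hashing needs eight-wise independence

Claude

*Autonomous unpublished manuscript*

**Abstract**
Verma, Pratap and Thakur (2022) used stored norms to improve the feature hashing estimate of an inner product. For unit vectors with cosine $\rho$ and a sketch of length $N$, their maximum likelihood estimator (MLE) lowers the asymptotic variance from $(1+\rho^2)/N$ to $V(\rho)/N$, where $V(\rho)=(1-\rho^2)^2/(1+\rho^2)$. Their sketch is defined with 2-universal hashing but analysed with fully random hashing. We determine what can be guaranteed from $k$-wise independence alone, for every $k\ge4$. We consider mean squared error bounds $(R(\rho)+o(1))/N$, with $R$ continuous on an interval, that hold for all sufficiently flat inputs and every $k$-wise independent assignment of buckets and signs. For $4\le k\le7$, such a bound is attainable if and only if a control variate with one fixed coefficient already attains it. In particular, a bound that matches plain feature hashing at $\rho=0$ improves on it nowhere. For $k\ge8$, a bound is attainable if and only if $R\ge V$, and the MLE attains it. We also show that with a textbook 7-wise independent sign function and affine bucket hashing, the MLE can be worse than the plain estimator at any given $\rho\in(0,1)$ when $N$ is large.

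**Keywords** Feature hashing · Variance reduction · Control variate · Maximum likelihood estimator · Limited independence · Lower bounds

## 1 Introduction

High-dimensional data are often stored as short random sketches, from which pairwise similarities are later estimated. Feature hashing is attractive for this purpose because it needs no stored projection matrix. Two hash functions with short descriptions suffice. Such functions are far from fully random, so it matters how much randomness an error guarantee uses. We study this question for estimators that exploit the norms of the data.

**Definition 1** (Feature hashing, Weinberger et al. 2009) A *scheme* is a random pair of functions $h:[D]\to[N]$ and $g:[D]\to\{-1,+1\}$. The sketches $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^N$ of nonzero vectors $\mathbf a,\mathbf b\in\mathbb R^D$ are given by
$$\alpha_j=\sum_{i:\,h(i)=j}g(i)a_i,\qquad \beta_j=\sum_{i:\,h(i)=j}g(i)b_i .$$
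The scheme is *$k$-independent* if the values $(h(i),g(i))$ at any $k$ distinct coordinates are independent and uniform on $[N]\times\{-1,+1\}$.

Let $m_1=\|\mathbf a\|^2$, $m_2=\|\mathbf b\|^2$ and $\rho=\langle\mathbf a,\mathbf b\rangle/\sqrt{m_1m_2}$. When the norms are stored, estimating the inner product amounts to estimating $\rho$. An *estimator* is any function $\hat\rho$ of $(\boldsymbol\alpha,\boldsymbol\beta,m_1,m_2,h,g)$, and its error is
$$\operatorname{err}(\mathbf a,\mathbf b)=\mathbb E[(\hat\rho-\rho)^2].$$
We write specific estimators for unit vectors. For other vectors, first divide the sketches by $\sqrt{m_1}$ and $\sqrt{m_2}$. The plain estimator $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle$ has error at most $(1+\rho^2)/N$ under every 4-independent scheme. Verma et al. (2022) proposed two ways to lower it.

**Control variates:** For $t\in[-1,1]$, put
$$\hat\rho_t=\langle\boldsymbol\alpha,\boldsymbol\beta\rangle-\frac t2\left(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2-2\right).\tag{1}$$
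Under every 4-independent scheme, its error is at most $R_t(\rho)/N$, where
$$R_t(\rho)=(1+t^2)(1+\rho^2)-4t\rho=V(\rho)+(1+\rho^2)\big(t-t^*(\rho)\big)^2,\tag{2}$$
$$V(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2},\qquad t^*(\rho)=\frac{2\rho}{1+\rho^2}.$$
The plain estimator is the case $t=0$. The best coefficient $t^*(\rho)$ depends on the unknown cosine, so Verma et al. estimate it from the sketch.

**Maximum likelihood:** If the $N$ pairs $(\alpha_j,\beta_j)$ are treated as independent bivariate normal samples, the likelihood equation is
$$r^3-r^2\langle\boldsymbol\alpha,\boldsymbol\beta\rangle+r\left(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2-1\right)-\langle\boldsymbol\alpha,\boldsymbol\beta\rangle=0.\tag{3}$$
In the normal model the MLE has asymptotic variance $V(\rho)/N$. Verma et al. justify this model by a central limit theorem for inputs whose mass is spread over many coordinates. Their definition of the sketch asks only for 2-universal hashing, but their proof treats all hash values as independent.

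Both methods are *adaptive*: they aim at the lower envelope $V=\min_tR_t$ without knowing $\rho$. We ask how much independence this takes, and how close one can get with less.

### 1.1 Our contribution

We measure how spread out a pair is by its *flatness*
$$\kappa(\mathbf a,\mathbf b)=\max\Big\{\sum_i x_i^4:\ \mathbf x\in\operatorname{span}(\mathbf a,\mathbf b),\ \|\mathbf x\|=1\Big\}.$$
Smaller values mean flatter inputs.

**Definition 2** Let $I\subseteq[-1,1]$ be a closed interval of positive length, and let $R:I\to[0,\infty)$ be continuous. We call $R$ *$k$-attainable* if, for every $\varepsilon>0$ and all sufficiently large $N$, there is $\kappa_0>0$ with the following property. For every $D$ and every $k$-independent scheme, some estimator satisfies
$$\operatorname{err}(\mathbf a,\mathbf b)\le\frac{R(\rho)+\varepsilon}{N}\qquad\text{whenever }\rho\in I\text{ and }\kappa(\mathbf a,\mathbf b)\le\kappa_0 .$$

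The estimator may be biased, may be tailored to the scheme, and sees the hash functions. It only has to handle inputs that are as flat as it wishes. Our results are the following.

– For $4\le k\le7$, a continuous curve $R$ is $k$-attainable if and only if
$$\text{there is a single }t\in[-1,1]\text{ with }R(\rho)\ge R_t(\rho)\text{ for all }\rho\in I.$$
Thus no estimator improves on the guarantees of fixed-coefficient control variates. If $0\in I$ and $R(0)\le1$, then $R(\rho)\ge1+\rho^2$ throughout $I$. See Theorem 8 and Corollary 9.

– For $k\ge8$, a continuous curve $R$ is $k$-attainable if and only if $R\ge V$ on $I$. When $\kappa\le N^{-2}$, any root of Eq. (3) in $[-1,1]$ has error at most
$$\left(1+O(N^{-1/2})\right)\frac{V(\rho)}N+O(N^{-2}),$$
uniformly in $\rho$. See Theorems 10 and 11.

– The MLE fails for standard hash functions too. Take $g$ from a random polynomial of degree at most 6 over $\mathrm{GF}(2^d)$, and let $h$ be an independent random affine map. For each $\rho\in(0,1)$, there is a flat pair on which the maximiser of the likelihood has error at least $(1-9/N)(1+\rho)^2/N$. Raising the degree to 7 restores the bound of the previous item when $D\ge3N^2$. See Theorem 12.

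The main difficulty is to obtain exact constants against all estimators, including those that see the hash functions. We first show that a $k$-independent scheme can make the sketch of a flat pair imitate any distribution with Gaussian moments up to degree $k$. We then match seven moments while occasionally shrinking the sketch of $\mathbf a+\mathbf b$ or of $\mathbf a-\mathbf b$. Different cosines can now produce the same sketch. This forces the effective coefficient of any estimator to be non-increasing in $\rho$. The ideal coefficient $t^*(\rho)$ is increasing, so a constant is the best choice.

**Comparison of the curves:** Table 1 evaluates Eq. (2). With 7-wise independence one must commit to a single value of $t$. With 8-wise independence the last row becomes available.

**Table 1** Leading constant of the error at several angles

| Curve | $10^\circ$ | $30^\circ$ | $60^\circ$ | $90^\circ$ | $180^\circ$ |
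|---|---|---|---|---|---|
| $R_0$ (plain) | 1.97 | 1.75 | 1.25 | 1 | 2 |
| $R_{1/2}$ | 0.49 | 0.46 | 0.56 | 1.25 | 4.5 |
| $R_1$ | 0.00046 | 0.036 | 0.5 | 2 | 8 |
| $V$ | 0.00046 | 0.036 | 0.45 | 1 | 0 |

### 1.2 Related work

Equation (3) and the curve $V$ are due to Li et al. (2006), who studied Gaussian random projections. Kang and Hooker (2017) applied control variates to random projections, and Verma et al. (2022) brought both methods to feature hashing. Li and Li (2023) analysed a normalised estimator for a variant of feature hashing. Kang et al. (2026) proved that, under conditions on an exponential family, the optimal control variate and the MLE have the same asymptotic variance. They also write the MLE as a fixed point of the control variate formula, a form that we use in Theorem 10. These works analyse particular estimators under full randomness or in the Gaussian model.

The sufficiency of 4-wise independent signs for the variance of quadratic estimators goes back to Alon et al. (1999); see also Charikar et al. (2004) and Thorup and Zhang (2012). Ahle et al. (2020) study taking the bucket and the sign from one hash value, which Definition 1 allows. Bounding higher moments with higher independence is standard (Kane and Nelson 2014). Dahlgaard et al. (2017) observed poor concentration of feature hashing with 2-independent functions in experiments. Pătraşcu and Thorup (2016) proved lower bounds on the independence needed by linear probing and minwise hashing. We know of no earlier result that identifies the best error curves over all estimators at a given level of independence.

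Several of our tools have known origins. Benjamini et al. (2012) developed the link between $k$-wise independence and the classical moment problem. Trading the risk at one parameter value against the risk at another is the idea behind the inequality of Brown and Low (1996). Section 4 uses the classical theory of binary quadratic forms (MacWilliams and Sloane 1977).

**Organization of the paper:** Section 2 fixes notation and recalls three known results. Section 3 proves the two characterisations. Section 4 gives the explicit example, and Sect. 5 lists open questions.

## 2 Background

Table 2 collects our notation. In it, $\mathbf a$ and $\mathbf b$ are unit vectors.

**Table 2** Notations

| Symbol | Meaning |
|---|---|
| $\mathbf u,\ \mathbf v$ | the orthogonal vectors $(\mathbf a+\mathbf b)/2$ and $(\mathbf a-\mathbf b)/2$ |
| $p,\ q$ | their squared norms, $(1+\rho)/2$ and $(1-\rho)/2$ |
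| $P,\ Q$ | the squared norms of their sketches |
| $\Sigma_\rho$ | the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $\rho$ |
| $\Gamma_\rho$ | an $N\times2$ matrix with independent $\mathcal N(\mathbf 0,\Sigma_\rho/N)$ rows |

In this notation,
$$\hat\rho_t-\rho=(1-t)(P-p)-(1+t)(Q-q),\qquad R_t(\rho)=2p^2(1-t)^2+2q^2(1+t)^2.\tag{4}$$
The *moments up to degree $k$* of a random matrix are the expectations of all monomials of degree at most $k$ in its entries.

Our upper bounds need less than $k$-independence. Call a scheme *weakly $k$-independent* if two conditions hold. First, $h$ is uniform and pairwise independent. Second, on every set of at most $k$ coordinates, the signs are uniform, mutually independent, and independent of the buckets of those coordinates. This covers $k$-independent schemes with $k\ge2$. It also covers a $k$-wise independent $g$ drawn independently of a pairwise independent $h$.

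The first result is the usual second moment calculation. Its proof is in the appendix.

**Lemma 1** *Under a weakly 4-independent scheme, $\hat\rho_t$ has error at most $R_t(\rho)/N$ on every pair.*

**Lemma 2** (Bonami's lemma; O'Donnell 2014, Chapter 9) *If $X$ is a polynomial of degree at most 2 in independent uniform signs, then $\mathbb E[X^4]\le81\,(\mathbb E[X^2])^2$.*

The Fisher information of $\Gamma_\rho$ about $\rho$ is $N/V(\rho)$ (Li et al. 2006). The van Trees inequality therefore takes the following form.

**Theorem 3** (Gill and Levit 1995) *Let $J\subset(-1,1)$ be a compact interval. Let $\pi$ be a continuously differentiable probability density on $J$ that vanishes at the endpoints, with $\mathcal I(\pi)=\int(\pi')^2/\pi<\infty$. For every bounded measurable $f$,*
$$\int_J\mathbb E\big[(f(\Gamma_\rho)-\rho)^2\big]\,\pi(\rho)\,d\rho\ \ge\ \Big(N\int_J\frac{\pi(\rho)}{V(\rho)}\,d\rho+\mathcal I(\pi)\Big)^{-1}.$$

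## 3 Analysis

We begin by constructing $k$-independent schemes whose sketches imitate a prescribed distribution. Both lower bounds follow from this construction.

Let $\rho\in(-1,1)$ be rational, and let $\ell$ be a positive integer with $\ell\rho\in\mathbb Z$. Choose two $\ell$-element subsets of $[2\ell]$ that share $\ell|\rho|$ elements. Let $\Pi$ be the $2\ell\times2$ matrix whose columns are their indicator vectors, with the second column negated if $\rho<0$. Then $\Pi^T\Pi=\ell\,\Sigma_\rho$. Since $|\rho|<1$, the matrix $\Pi$ has a row $(1,0)$ and a row $(0,\pm1)$.

Repeat each row $\Pi_c$ on a *cell* of $2Nn$ coordinates. We call the two resulting columns the *standard pair*. They lie in $\mathbb R^{4N\ell n}$, have cosine $\rho$, and both have squared norm $m=2N\ell n$. Every vector in their span is constant on cells, so their flatness is at most $1/(2Nn)$. For $z\in\mathbb R^{N\times2}$, write $[z]_m=2\lfloor\sqrt m\,z/2\rfloor$, taken entrywise.

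**Lemma 4** *Fix $N,k,\rho,\ell$ as above and $\eta\in(0,1)$. There is $\delta>0$ such that the following holds. Let $Z\in\mathbb R^{N\times2}$ be a random matrix with finitely many values, whose moments up to degree $k$ are within $\delta$ of those of $\Gamma_\rho$. Then for all large $n$, there is a $k$-independent scheme under which the sketches of the standard pair satisfy*
$$\Pr\big[(\boldsymbol\alpha,\boldsymbol\beta)=[z]_m\big]\ge(1-\eta)\Pr[Z=z]\qquad\text{for every }z.$$

***Proof*** *Step 1: reduction to counts.* Let $C_{c,j,s}$ be the number of coordinates of cell $c$ that receive bucket $j$ and sign $s$. We consider schemes that first draw the array $C$ and then choose a uniformly random assignment with these counts. The fully random scheme has this form, with multinomial counts.

Given $C$, the probability that $k$ specified coordinates receive specified values is a constant times a product of falling factorials of entries of $C$. This is a polynomial of degree $k$ in $C$. Hence the scheme is $k$-independent whenever $C$ has the multinomial moments up to degree $k$.

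Let $\mathcal H$ be the space of real arrays $(x_{c,j,s})$ whose entries sum to zero for each $c$. Write $C=n+\sqrt n\,\xi$ with $\xi\in\mathcal H$. Call $x\in\mathcal H$ *admissible* if $n+\sqrt n\,x$ has non-negative integer entries. The integer arrays form a full-rank lattice in $\mathcal H$, so every fixed point of $\mathcal H$ is a limit of admissible points as $n\to\infty$.

Fix linear coordinates on $\mathcal H$, and let $\Phi(x)$ list the monomials of degrees $1,\dots,k$ in them. Let $\gamma$ be a standard Gaussian vector in $\mathcal H$, and put $\mu=\mathbb E\Phi(\gamma)$. Let $\mu_n$ be the value of $\mathbb E\Phi(\xi)$ under the fully random scheme. Under that scheme, $\xi$ converges to $\gamma$ in distribution, and its moments of each order stay bounded. Therefore $\mu_n\to\mu$.

*Step 2: room for a correction.* The point $\mu$ lies in the interior of the convex hull of $\Phi(\mathcal H)$. Otherwise, a supporting or separating hyperplane would give a nonconstant, non-negative polynomial with Gaussian mean zero, which is impossible.

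Hence there are $r>0$ and a finite set $F\subset\mathcal H$ such that the convex hull of $\Phi(F)$ contains the ball of radius $2r$ about $\mu$. Approximate $F$ by a set $F_n$ of admissible points. For large $n$, each point of $\Phi(F)$ moves by at most $r$. Comparing support functions shows that the convex hull of $\Phi(F_n)$ contains the ball of radius $r$ about $\mu$.

*Step 3: lifting $Z$.* Define $\Lambda:\mathcal H\to\mathbb R^{N\times2}$ by letting row $j$ of $\Lambda x$ be
$$\sum_c(x_{c,j,+}-x_{c,j,-})\,\Pi_c .$$
The sketch of the standard pair is $\sqrt n\,\Lambda\xi$. Let $d_{c,j}\in\mathcal H$ be the array with $+1$ at $(c,j,+)$, $-1$ at $(c,j,-)$, and zeros elsewhere. These arrays are orthogonal and have squared norm 2. So $\Lambda\gamma$ is distributed as $\sqrt{2N\ell}\,\Gamma_\rho$, and $\Lambda$ is onto.

Let $\Lambda^+$ invert $\Lambda$ on the orthogonal complement of its kernel. Then $\gamma=\Lambda^+\Lambda\gamma+\gamma_0$, where $\gamma_0\in\ker\Lambda$ is independent of $\Lambda\gamma$. Take $\gamma_0'\in\ker\Lambda$ independent of $Z$, with finitely many values and with moments up to degree $k$ within $\delta$ of those of $\gamma_0$. Put
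$$\zeta=\sqrt{2N\ell}\,\Lambda^+Z+\gamma_0'.$$
The vector $\mathbb E\Phi(\zeta)$ is a polynomial function of the moments of $Z$ and $\gamma_0'$, and it equals $\mu$ at the Gaussian moments. We choose $\delta$ so small that $\|\mathbb E\Phi(\zeta)-\mu\|\le\eta r/2$.

*Step 4: rounding.* Let $x$ be a value of $\zeta$, so that $\Lambda x=\sqrt{2N\ell}\,z$ for a value $z$ of $Z$. Choose $y\in\mathcal H$ with even integer entries and $y=\sqrt n\,x+O(1)$. Then $[z]_m-\Lambda y$ has even entries of size $O(1)$. Adding $\pm d_{c,j}$ to $y$ adds $\pm2\Pi_c$ to row $j$ of $\Lambda y$. Using the rows $(1,0)$ and $(0,\pm1)$ of $\Pi$, we reach $\Lambda y=[z]_m$ after $O(1)$ such changes.

For large $n$, the point $y/\sqrt n$ is admissible. Replacing each value $x$ by this point gives a random array $\zeta_n$ with
$$\sqrt n\,\Lambda\zeta_n=[Z]_m,\qquad\mathbb E\Phi(\zeta_n)\to\mathbb E\Phi(\zeta).$$

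*Step 5: exact moments.* The vector $\eta^{-1}\big(\mu_n-(1-\eta)\mathbb E\Phi(\zeta_n)\big)$ converges to a point within $r/2$ of $\mu$. By Step 2, for large $n$ it is the mean of $\Phi$ under some distribution on $F_n$. Draw $\xi$ from this distribution with probability $\eta$, and set $\xi=\zeta_n$ otherwise. Then $\mathbb E\Phi(\xi)=\mu_n$ exactly, so the scheme is $k$-independent by Step 1. The branch $\xi=\zeta_n$ gives the stated inequality. □

Lemma 4 controls the distribution of the sketch, but an estimator also sees $h$ and $g$. We remove this advantage by using many copies of each pair.

**Theorem 5** *Fix $N$, $k$ and $\varepsilon\in(0,1)$. Let $(Z_\tau)$ be a finite family of random $N\times2$ matrices. Suppose $Z_\tau$ has the same moments up to degree $k$ as $\Gamma_{\rho_\tau}$, where $\rho_\tau\in(-1,1)$ is rational. Then for every $\kappa_0>0$, there are a dimension $D$, a $k$-independent scheme, and finite sets $\mathcal P_\tau$ of pairs with cosine $\rho_\tau$ and flatness at most $\kappa_0$, such that the following holds. For every estimator, there is a measurable $f:\mathbb R^{N\times2}\to[-1,1]$ with*
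$$\max_{(\mathbf a,\mathbf b)\in\mathcal P_\tau}\operatorname{err}(\mathbf a,\mathbf b)\ \ge\ (1-\varepsilon)\,\mathbb E\big[(f(Z_\tau)-\rho_\tau)^2\big]\qquad\text{for all }\tau.$$

***Proof*** Put $\eta=\varepsilon/3$, and let $\ell$ be a common denominator of the $\rho_\tau$. Let $\psi$ round each matrix entry towards zero onto the finite grid $2^{-s}\mathbb Z\cap[-s,s]$. By dominated convergence, we can fix $s$ so large that Lemma 4 applies to every $\psi(Z_\tau)$. Write $\pi_\tau(z)=\Pr[\psi(Z_\tau)=z]$.

For each $\tau$, take $B$ blocks of $4N\ell n$ coordinates, with all blocks disjoint. Hash each of these blocks with an independent copy of the scheme that Lemma 4 gives for $\psi(Z_\tau)$. The combined scheme is $k$-independent. Let $\mathcal P_\tau$ consist of the $B$ standard pairs on these blocks, extended by zeros. All the vectors have the same squared norm $m$.

Let $\mathcal G$ be the event that, for every $\tau$ and every $z$ in the range of $\psi$, at least $(1-2\eta)\pi_\tau(z)B$ pairs of $\mathcal P_\tau$ have sketch $[z]_m$. The blocks are independent, and the finitely many numbers $\pi_\tau(z)$ do not depend on $n$. By Hoeffding's inequality, we can choose $B$ independently of $n$ so that $\Pr[\mathcal G]\ge1-\eta$. Then take $n$ so large that $1/(2Nn)\le\kappa_0$ and $z\mapsto[z]_m$ is injective on the range of $\psi$.

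Let $F_z$ be the output of the estimator on $([z]_m,m,m,h,g)$, clipped to $[-1,1]$. Clipping does not increase the error. The average error over $\mathcal P_\tau$ is therefore at least
$$(1-2\eta)\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_z\pi_\tau(z)(F_z-\rho_\tau)^2\Big]\ \ge\ (1-3\eta)\sum_z\pi_\tau(z)\big(\mathbb E[F_z\mid\mathcal G]-\rho_\tau\big)^2,$$
by Jensen's inequality. Take $f(x)=\mathbb E[F_{\psi(x)}\mid\mathcal G]$. □

**Corollary 6** *Let $R$ be $k$-attainable on $I$, and let $\varepsilon\in(0,1)$. For all large $N$, and every family $(Z_\tau)$ as in Theorem 5 with all $\rho_\tau\in I$, there is a measurable $f$ with values in $[-1,1]$ such that*
$$(1-\varepsilon)\,N\,\mathbb E\big[(f(Z_\tau)-\rho_\tau)^2\big]\le R(\rho_\tau)+\varepsilon\qquad\text{for all }\tau.$$

***Proof*** Apply Theorem 5 with the value $\kappa_0$ from Definition 2. Use the estimator that the definition provides for the resulting scheme. □

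**Remark 1** The hard inputs are binary vectors when $\rho_\tau\ge0$. Since $B$ does not depend on $n$, their fraction of nonzero entries stays fixed and positive as $D\to\infty$ with $N$ fixed. They therefore meet the assumptions on the data in Theorem 4 of Verma et al. (2022).

### 3.1 Independence four to seven: fixed control variates are optimal

We need a variable with three moments of $\chi_N^2/N$ that spends almost all of its variance on one downward jump.

**Lemma 7** *Let $\theta,\varepsilon\in(0,1)$. For all large $N$, there is a positive random variable $T$ with four values and the same first three moments as $\chi^2_N/N$, such that*
$$\Pr[T=1]\ge1-\varepsilon,\qquad\Pr[T=1-\theta]\ge(1-\varepsilon)\frac{2}{N\theta^2}.$$

***Proof*** We need $T-1$ to have moments $0$, $2/N$ and $8/N^2$. For $0<s<\theta$ and $L>5$, define the positive numbers
$$w_1=\frac{2(L+s)-8/N}{\theta(\theta+s)(\theta+L)},\qquad w_2=\frac{2(L-\theta)-8/N}{s(s+\theta)(L-s)},\qquad w_3=\frac{2(\theta-s)+8/N}{L(L+\theta)(L-s)}.$$
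Let $T-1$ equal $-\theta$, $s$ and $L$ with probabilities $w_1/N$, $w_2/N$ and $w_3/N$, and equal $0$ otherwise. The polynomials
$$x(x-s)(x-L),\qquad x(x+\theta)(x-L),\qquad x(x+\theta)(x-s)$$
span the polynomials of degree at most 3 that vanish at $0$. Each is nonzero at only one value of $T-1$, and substitution shows that each has the required expectation. So the three moments match.

As $s\to0$ and $L\to\infty$, we have $w_1\to2/\theta^2$ uniformly in $N$. Fix $s$ and $L$ with $w_1\ge(1-\varepsilon)2/\theta^2$ for all $N$. Then take $N$ so large that $(w_1+w_2+w_3)/N\le\varepsilon$. □

**Theorem 8** *Let $4\le k\le7$. A continuous curve $R$ is $k$-attainable on $I$ if and only if there is $t\in[-1,1]$ such that $R\ge R_t$ on $I$.*

***Proof*** Sufficiency is Lemma 1. For necessity we may take $k=7$, because a 7-independent scheme is also $k$-independent.

*Step 1: an inequality on finite grids.* Let $\rho_0<\dots<\rho_K$ be rationals in the interior of $I$. Put $p_j=(1+\rho_j)/2$ and $q_j=1-p_j$. We claim that there are numbers $t_{ij}\in[-1,1]$, for $i<j$, such that
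$$R(\rho_j)\ \ge\ 2p_j^2(1-t_{ij})^2+2q_j^2(1+t_{jl})^2\qquad\text{for all }i<j<l.\tag{5}$$

Fix $\varepsilon\in(0,1)$, and take $N$ large. Let $\boldsymbol\omega,\boldsymbol\omega'$ be independent and uniform on the unit sphere of $\mathbb R^N$. For $x,y>0$, define the $N\times2$ matrix
$$W(x,y)=\big(\sqrt x\,\boldsymbol\omega+\sqrt y\,\boldsymbol\omega',\ \ \sqrt x\,\boldsymbol\omega-\sqrt y\,\boldsymbol\omega'\big).$$
For each triple $i<j<l$, take $T$ from Lemma 7 with $1-\theta=p_i/p_j$, and take $T'$ from Lemma 7 with $1-\theta=q_l/q_j$. Let $T,T',\boldsymbol\omega,\boldsymbol\omega'$ be independent, and set
$$Z_{ijl}=W(p_jT,\ q_jT').$$

If $T$ and $T'$ were distributed as $\chi_N^2/N$, this matrix would be distributed as $\Gamma_{\rho_j}$. A monomial of odd degree in $\sqrt T\,\boldsymbol\omega$ has mean zero. The mean of a monomial of even degree at most 6 depends on $T$ only through its first three moments. The same holds for the independent vector $\sqrt{T'}\,\boldsymbol\omega'$. Hence $Z_{ijl}$ has the moments of $\Gamma_{\rho_j}$ up to degree 7.

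Let $f$ be given by Corollary 6 for this family. For $i<j$, put $F_{ij}=\mathbb E f(W(p_i,q_j))$. Since $\rho_j-\rho_i=2(p_j-p_i)$, there is a unique real $t_{ij}$ with
$$F_{ij}-\rho_i=(1+t_{ij})(p_j-p_i),\qquad\rho_j-F_{ij}=(1-t_{ij})(p_j-p_i).\tag{6}$$

Consider two disjoint events for the triple $i<j<l$. On the event $\{T=p_i/p_j,\ T'=1\}$, we have $Z_{ijl}=W(p_i,q_j)$. On the event $\{T=1,\ T'=q_l/q_j\}$, we have $Z_{ijl}=W(p_j,q_l)$. By Lemma 7, their probabilities are at least
$$(1-\varepsilon)^2\frac{2p_j^2}{N(p_j-p_i)^2}\qquad\text{and}\qquad(1-\varepsilon)^2\frac{2q_j^2}{N(p_l-p_j)^2}.$$
By Jensen's inequality, the conditional squared errors of $f$ on these events are at least $(F_{ij}-\rho_j)^2$ and $(F_{jl}-\rho_j)^2$. Corollary 6 and Eq. (6) now give
$$R(\rho_j)+\varepsilon\ \ge\ (1-\varepsilon)^3\left[2p_j^2(1-t_{ij})^2+2q_j^2(1+t_{jl})^2\right].$$
Clipping each $t_{ij}$ to $[-1,1]$ increases neither $|1-t_{ij}|$ nor $|1+t_{ij}|$. After clipping, let $\varepsilon\to0$ along a sequence on which all the $t_{ij}$ converge. This proves Eq. (5).

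*Step 2: any two cosines share a coefficient.* Define
$$S(\rho)=\{t\in[-1,1]:R_t(\rho)\le R(\rho)\}.$$
By Eq. (2), this set is either empty or a closed interval containing $t^*(\rho)$. Fix $\rho<\rho'$ in the interior of $I$. We show that $S(\rho)$ and $S(\rho')$ intersect.

Apply Step 1 with $K=2M+1$. Choose $\rho_0,\dots,\rho_M$ within $1/M$ of $\rho$, and the other grid points within $1/M$ of $\rho'$. For $1\le j\le2M$, put
$$x_j=\min_{i<j}t_{ij},\qquad y_j=\max_{l>j}t_{jl}.$$
Then
$$R(\rho_j)\ge2p_j^2(1-x_j)^2+2q_j^2(1+y_j)^2,\qquad x_l\le t_{jl}\le y_j\quad(1\le j<l\le 2M).\tag{7}$$
In particular $x_{j+1}\le y_j$, so
$$\sum_{j=1}^M(x_j-y_j)\le x_1-y_M\le2.$$
Hence some $j\in\{1,\dots,M\}$ has $x_j\le y_j+2/M$. Likewise, some $l\in\{M+1,\dots,2M\}$ has $x_l\le y_l+2/M$.

Let $M\to\infty$ along a sequence on which $(x_j,y_j,x_l,y_l)$ converges to $(x,y,x',y')\in[-1,1]^4$. Then $x\le y$, $x'\le y'$ and $x'\le y$. Write $p'=(1+\rho')/2$ and $q'=1-p'$. Equations (7) and (4) and the continuity of $R$ give
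$$R(\rho)\ge2p^2(1-x)^2+2q^2(1+y)^2\ge R_y(\rho),$$
$$R(\rho')\ge2p'^2(1-x')^2+2q'^2(1+y')^2\ge R_{x'}(\rho').$$
Thus $y\in S(\rho)$ and $x'\in S(\rho')$.

Since $x'\le y$, the interval $S(\rho)$ does not lie strictly to the left of $S(\rho')$. Since $t^*(\rho)<t^*(\rho')$, it does not lie strictly to the right either. The two intervals therefore intersect.

*Step 3: one coefficient for all cosines.* Pairwise intersecting compact intervals have a common point, for example the supremum of their left endpoints. So a single $t$ satisfies $R_t\le R$ on the interior of $I$. By continuity, this holds on all of $I$. □

**Corollary 9** *Let $4\le k\le7$, and let $R$ be continuous and $k$-attainable on $I$.*

(i) *If $0\in I$ and $R(0)\le1$, then $R(\rho)\ge1+\rho^2$ on $I$.*

(ii) *If $I=-I$ and $R$ is even, then $R(\rho)\ge1+\rho^2$ on $I$.*

(iii) *The equality $R(\rho)=V(\rho)$ holds at no more than one point.*

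*Moreover, $cV$ is $k$-attainable on $[0,1]$ if and only if $c\ge2$. No constant multiple of $V$ is $k$-attainable on $[-1,1]$.*

***Proof*** Take $t$ from Theorem 8. For (i), $R_t(0)=1+t^2$ forces $t=0$. For (ii),
$$R(\rho)\ge\tfrac12\big(R_t(\rho)+R_t(-\rho)\big)=(1+t^2)(1+\rho^2).$$
For (iii), equality requires $t^*(\rho)=t$, and $t^*$ is strictly increasing on $[-1,1]$.

Finally, $V(1)=0$ forces $t=1$ for the curve $cV$. On $[0,1)$, the ratio $R_1/V=2(1+\rho^2)/(1+\rho)^2$ has maximum 2. On $[-1,1]$, the value $V(-1)=0$ would also force $t=-1$. □

### 3.2 Independence eight and above: the MLE is optimal

The left side of Eq. (3) equals
$$r^3-r-P(1-r)^2+Q(1+r)^2.\tag{8}$$
This is non-positive at $r=-1$ and non-negative at $r=1$, so there is always a root in $[-1,1]$. The next bound holds whichever root is chosen.

**Theorem 10** *There is an absolute constant $C$ such that the following holds. Let the scheme be weakly 8-independent, let $N\ge2$, and let $\kappa(\mathbf a,\mathbf b)\le N^{-2}$. Every estimator that returns a root of Eq. (3) in $[-1,1]$ satisfies*
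$$\operatorname{err}(\mathbf a,\mathbf b)\le\Big(1+\frac C{\sqrt N}\Big)\frac{V(\rho)}N+\frac C{N^2}.$$

***Proof*** Replacing $\mathbf b$ by $-\mathbf b$ negates $\rho$ and the roots, so we may assume $\rho\ge0$. Write $P=p(1+X)$ and $Q=q(1+Y)$, with $Y=0$ if $q=0$. Put $\Delta=\max(|X|,|Y|)$.

We first bound the fourth moment of $\Delta$. With $\mathbf z=\mathbf u/\|\mathbf u\|$,
$$X=\sum_{i\ne i'}z_iz_{i'}\,g(i)g(i')\,\mathbf 1[h(i)=h(i')].$$
Each term of $X^4$ involves at most eight coordinates. So we may compute $\mathbb E[X^4]$ with fully random signs that are independent of $h$. Let $s_j=\sum_{h(i)=j}z_i^2$. Then
$$\mathbb E[X^2\mid h]\le2\sum_js_j^2=2\Big(\frac1N+U\Big),\qquad U=\sum_j\Big(s_j-\frac1N\Big)^2\in[0,1].$$
Pairwise independence of $h$ gives $\mathbb E[U]=(1-1/N)\sum_iz_i^4\le N^{-2}$. By Lemma 2,
$$\mathbb E[X^4]\le324\,\mathbb E\big[(1/N+U)^2\big]\le972/N^2.$$
The same bound holds for $Y$. Hence
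$$\mathbb E[\Delta^4]\le(45/N)^2.\tag{9}$$

Next we compare a root $\hat\rho$ with the control variate that uses the ideal coefficient $t^*=t^*(\rho)$. Put $x=(1+\hat\rho)/2$, $y=1-x$ and $e=x-p=q-y$. By Eq. (8), the root satisfies $y^2(P-x)=x^2(Q-y)$. Equivalently,
$$e=w(x)\,pX-(1-w(x))\,qY,\qquad w(x)=\frac{(1-x)^2}{x^2+(1-x)^2}.\tag{10}$$
We have $w(x)\le2y\le2q+2|e|$, so $|e|\le\Delta(3q+2|e|)$. When $\Delta\le1/4$, this gives $|e|\le6q\Delta$.

Since $2w(p)=1-t^*$, Eqs. (4) and (10) yield
$$\hat\rho-\hat\rho_{t^*}=2\big(w(x)-w(p)\big)(pX+qY).$$
Also, $|w'(x)|=2xy/(x^2+y^2)^2\le2$ on $[0,1]$. Therefore, when $\Delta\le1/4$,
$$|\hat\rho-\hat\rho_{t^*}|\le24\,q\Delta^2\le12\sqrt{V(\rho)}\,\Delta^2.\tag{11}$$
The last step uses $V(\rho)\ge(1-\rho)^2=4q^2$, which holds for $\rho\ge0$.

By Lemma 1, Eqs. (9) and (11), and Minkowski's inequality, the event $\Delta\le1/4$ contributes at most
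$$\Big(\sqrt{V(\rho)/N}+540\sqrt{V(\rho)}/N\Big)^2$$
to the error. On its complement the squared error is at most 4. By Eq. (9), the complement has probability at most $4^4(45/N)^2$. Adding the two contributions proves the theorem. □

**Theorem 11** *Let $k\ge8$. A continuous curve $R$ is $k$-attainable on $I$ if and only if $R\ge V$ on $I$.*

***Proof*** Sufficiency follows from Theorem 10 with $\kappa_0=N^{-2}$, since $V\le1$.

For necessity, let $J$ be a compact interval of positive length in the interior of $I$. Fix a density $\pi$ as in Theorem 3, fix $\varepsilon\in(0,1)$, and take $N$ large enough for Corollary 6.

For this $N$, the law of $\Gamma_\rho$ is uniformly continuous in total variation over $\rho\in J$. So there is a finite set $\Theta\subset J$ of rationals with the following property. For every $f$ with values in $[-1,1]$, the supremum of $\mathbb E[(f(\Gamma_\rho)-\rho)^2]$ over $J$ exceeds its maximum over $\Theta$ by at most $\varepsilon/N$.

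Apply Corollary 6 to the family $(\Gamma_\rho)_{\rho\in\Theta}$, and then apply Theorem 3 to the resulting $f$. We obtain
$$\frac{\max_JR+\varepsilon}{1-\varepsilon}+\varepsilon\ \ge\ \Big(\frac1{\min_JV}+\frac{\mathcal I(\pi)}N\Big)^{-1}.$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\max_JR\ge\min_JV$. Shrinking $J$ to a point and using continuity gives $R\ge V$ on $I$. □

**Scope of the lower bounds:** The lower bounds in Theorems 8 and 11 concern the worst $k$-independent scheme, and a particular family may behave better. In our hard schemes, $g$ and $h$ are jointly $k$-wise independent but need not be independent of each other. The dimension $D$ is taken large in terms of $N$, and we do not bound it. Theorem 8 concerns the mean squared error and is driven by events of probability $\Theta(1/N)$. It makes no claim about the limiting distribution of an estimator. Our results are consistent with the asymptotic variance that Verma et al. derive for fully random hashing.

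## 4 An explicit example

We now use standard hash functions, drawn independently, with an explicit range for $D$. Identify $[D]$ with the field $\mathbb F=\mathrm{GF}(2^d)$, and $[N]$ with $\mathbb F_2^s$. Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and put
$$g(x)=(-1)^{\operatorname{Tr}(c_0+c_1x+\dots+c_6x^6)},\qquad h(x)=Lx+h_0.\tag{12}$$
The coefficients $c_i$, the $\mathbb F_2$-linear map $L$ and the vector $h_0$ are independent and uniform. Then $g$ is 7-wise independent (Wegman and Carter 1981), and $h$ is pairwise independent. Using any fixed bit of the polynomial in place of its trace gives the same distribution.

With $x=(1+r)/2$ and $y=1-x$, the Gaussian likelihood of the cosine $r$ is proportional to
$$(xy)^{-N/2}\exp\Big(-\frac N2\Big(\frac Px+\frac Qy\Big)\Big).$$
When $P=0<Q$, it is unbounded only as $r\to-1$. In that case the *likelihood maximiser* is $-1$, which is a root of Eq. (3).

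**Theorem 12** *Let $16\le N\le D$ be powers of two, and use the scheme in Eq. (12). Put $\pi_N=(1-9/N)/N$. For every $\rho\in(0,1)$, the following hold.*

(i) *There is a pair with positive entries, cosine $\rho$ and flatness at most $3/D$ on which the likelihood maximiser has error at least $(1+\rho)^2\pi_N$.*

(ii) *There are two pairs, with cosines $\pm\rho$ and flatness at most $3/D$, such that every estimator has error at least $\rho^2\pi_N$ on one of them.*

***Proof*** Let $\mathcal E$ be the event that the all-ones vector $\mathbf 1$ has sketch zero. We first show that $\Pr[\mathcal E]\ge\pi_N$.

Squaring is a bijection of $\mathbb F$, and $\operatorname{Tr}(z^2)=\operatorname{Tr}(z)$. So $g(x)=g(0)(-1)^{\phi(x)}$, where
$$\phi(x)=\operatorname{Tr}(e_1x+e_3x^3+e_5x^5)$$
and $e_1,e_3,e_5$ are independent and uniform. Expanding gives
$$\phi(x+y)=\phi(x)+\phi(y)+\operatorname{Tr}\!\big(x^4A(y)\big),\qquad A(y)=e_5y+e_3^2y^2+e_3^4y^8+e_5^4y^{16}.\tag{13}$$
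Let $K$ be the set of roots of $A$ in $\mathbb F$. Then $|K|\le16$ unless $e_3=e_5=0$.

By Eq. (13),
$$\Big(\sum_xg(x)\Big)^2=D\sum_{y\in K}(-1)^{\phi(y)}.$$
Squaring and averaging over $e_1$ gives $D^2|K|$. On the other hand, 4-wise independence gives $\mathbb E(\sum_xg(x))^4=3D^2-2D$. Hence $\mathbb E|K|=3-2/D$. The event $e_3=e_5=0$ has probability $D^{-2}$, so
$$\mathbb E\big[(|K|-1)\,\mathbf 1[(e_3,e_5)\ne(0,0)]\big]\ge2-3/D.$$

Fix $(e_3,e_5)\ne(0,0)$. The events $\{Ly=0\}$, for the at most 15 nonzero elements $y\in K$, are pairwise independent and have probability $1/N$. By Bonferroni's inequality, at least one occurs with probability at least $(|K|-1)(1-7/N)/N$.

When one occurs, choose such a $y$ as a function of $(e_3,e_5,L)$. With probability $1/2$ over $e_1$, we have $\phi(y)=1$. Then $h(x+y)=h(x)$ and $g(x+y)=-g(x)$ for all $x$, so the coordinates of $\mathbf 1$ cancel in pairs. Therefore
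$$\Pr[\mathcal E]\ge\frac1N\Big(1-\frac3{2D}\Big)\Big(1-\frac7N\Big)\ge\pi_N.$$

For (i), consider the sphere of vectors $\mathbf w\perp\mathbf 1$ with $\|\mathbf w\|^2=D(1-\rho)/(1+\rho)$. The vectors $\mathbf a=\mathbf 1+\mathbf w$ and $\mathbf b=\mathbf 1-\mathbf w$ have equal norms and cosine $\rho$. If all entries of $\mathbf w$ have equal magnitude, then $\mathbf a$ and $\mathbf b$ have positive entries and flatness $2/D$.

Perturb such a $\mathbf w$ on the sphere so that it is orthogonal to no nonzero $\boldsymbol\sigma\in\{0,\pm1\}^D$ with $\boldsymbol\sigma\perp\mathbf 1$. This avoids finitely many nowhere dense sets. The perturbation can therefore be small enough to keep the entries positive and the flatness at most $3/D$.

On $\mathcal E$, the signed indicator of any nonempty bucket is such a $\boldsymbol\sigma$, so the sketch of $\mathbf w$ is nonzero. Thus $P=0<Q$. The likelihood maximiser is $-1$, and its squared error is $(1+\rho)^2$.

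For (ii), choose $\mathbf b'\in\operatorname{span}(\mathbf 1,\mathbf w)$ with cosine $\rho$ to $\mathbf 1$. On $\mathcal E$, the pairs $(\mathbf 1,\mathbf b')$ and $(-\mathbf 1,\mathbf b')$ give the estimator identical arguments. Any common output $r$ satisfies $(r-\rho)^2+(r+\rho)^2\ge2\rho^2$. Taking expectations proves the claim. □

**Remark 2** Under the scheme in Eq. (12), the plain estimator has error at most $(1+\rho^2)/N$ by Lemma 1. For each fixed $\rho\in(0,1)$ and large $N$, it therefore beats the likelihood maximiser on the pair in part (i). Part (ii) covers every other rule for choosing a root, and its bound exceeds $V(\rho)/N$ when $\rho^2>1/3$ and $N$ is large. Adding a term $c_7x^7$ in Eq. (12) makes the scheme weakly 8-independent. Theorem 10 then applies to the same pairs, provided $D\ge3N^2$.

## 5 Conclusion

For every $k\ge4$, we have identified the continuous first-order error curves that feature hashing with stored norms can guarantee on flat inputs from $k$-wise independence alone. Up to $k=7$, the best curves are those of control variates with a fixed coefficient. From $k=8$ on, the MLE attains their lower envelope, and no estimator does better.

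Two questions remain open. The first is whether Theorem 8 still holds when $g$ and $h$ must be drawn independently of each other. The second is how large $D$ must be in terms of $N$ for its lower bound to apply.

## Appendix: missing proofs

**Proof of Lemma 1:**

***Proof*** Let $\mathbf A=(1-t)\mathbf u\mathbf u^T-(1+t)\mathbf v\mathbf v^T$. By Eq. (4),
$$\hat\rho_t-\rho=2\sum_{i<j}A_{ij}\,g(i)g(j)\,\mathbf 1[h(i)=h(j)].$$
A product of two different terms involves at most four coordinates, and one of its signs appears only once. Such a product has mean zero. Therefore
$$\mathbb E\big[(\hat\rho_t-\rho)^2\big]=\frac4N\sum_{i<j}A_{ij}^2\le\frac2N\|\mathbf A\|_F^2 .$$
Since $\mathbf u\perp\mathbf v$, we have $\|\mathbf A\|_F^2=(1-t)^2p^2+(1+t)^2q^2=R_t(\rho)/2$. □
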